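# A Superpolynomial Lower Bound on the Number of Simplex Bases for Vectorial Linear Programs with Three Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

Heyde, Löhne and Tammer [8] proved that, under a rank condition, the supremum of the dual of a vectorial linear program is attained in vertices. Their aim was a dual simplex algorithm. A parametric simplex algorithm needs more than these vertices: it stops when the optimality regions of its bases cover the parameter set. We construct degenerate programs with three objectives and $m$ constraints which are solved by one primal and three dual vertices, but for which every such covering consists of $m^{\Omega(\log m)}$ bases. A similar statement holds on the dual side. Hence no pivot rule makes these algorithms output-polynomial. The construction also yields polytopes with at most $m$ facets in which a cycle of three edges needs $m^{\Omega(\log m)}$ two-dimensional faces to be filled. Conversely, for bounded programs with a fixed number of objectives, we show that there is a covering whose size is polynomial in the size of the solution and subexponential in $m$.

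## 1 Introduction

Simplex algorithms for vectorial linear programs have been studied for more than fifty years, see e.g. Gal, Nedoma [6], Yu, Zeleny [17], Isermann [9], Armand, Malivert [1] and Rudloff, Ulus, Vanderbei [15]. Each feasible basis is optimal for a polyhedral set of weights, and a parametric algorithm pivots until these sets cover all relevant weights. As a foundation for a dual algorithm, Heyde, Löhne and Tammer [8] showed that the supremum of their set-valued dual problem is generated by the vertices of the dual feasible set $T_c$. They asked how minimal generating sets of primal and dual vertices can be determined. Geometric duality [7] describes these sets. For bounded problems with a fixed number of objectives, Bökler and Mutzel [4] computed the extreme nondominated points in output-polynomial time by a variant of Benson's algorithm [2], which does not construct a covering by bases.

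Can a parametric simplex algorithm be as efficient, if its pivots are chosen well? For a nondegenerate problem, one basis for each extreme nondominated point gives a covering. For a degenerate problem there are many ways to choose the bases. The known lower bounds do not exclude a good choice. Murty's parametric programs [13] need exponentially many bases, but their solutions are exponentially large as well. Nemesch, Ruzika, Thielen and Wittmann [14] observed that the number of bases cannot be bounded by the number of breakpoints alone. Black and Xue [3] constructed polytopes on which all coherent monotone paths are exponentially long, which restricts the choices that arise from perturbations. For two objectives, a superpolynomial gap between the size of the solution and the size of the *best* covering would disprove the polynomial Hirsch conjecture (see Section 4).

We show that such a gap exists for three objectives. There are programs with $m$ constraints and polynomial encoding length which have a single nondominated point and need

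$$m^{(1/4-o(1))\log_3 m}$$

bases (Theorem 3.4). The bound holds for every choice of bases and uses no complexity assumption. It concerns algorithms which end with a covering by bases, and says nothing about other stopping criteria. In geometric terms, the two-dimensional analogue of the polynomial Hirsch conjecture is false, even for simple polytopes (Theorem 4.1). We complement this by a subexponential upper bound for every fixed number of objectives (Theorem 4.4).

Two ingredients of the lower bound are familiar. Iterated sawtooth functions are used, for instance, by Telgarsky [16]. A recursion which triples the size and multiplies the number of pieces by a large factor occurs in Carstensen's work on parametric shortest paths [5]. Those constructions control one function or one optimal solution. Here we have to control *all* basic feasible solutions. We achieve this by cutting off, at each stage, all vertices of the previous stage with a very shallow cut. The upper bound extends the idea behind Larman's diameter bound [12] from paths to higher dimensions.

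## 2 Preliminaries

We use the setting of [8] with $C=\mathbb R^q_+$ and $c=(1,\dots,1)^T$. The set of weights is $B_c=\{w\in\mathbb R^q_+\mid c^Tw=1\}$. We consider

$$(\mathrm{LP})\qquad \operatorname{Inf}M[S],\qquad S:=\{x\in\mathbb R^n\mid Ax\ge b\},$$

where $A\in\mathbb R^{m\times n}$ has rank $n$ and $M\in\mathbb R^{q\times n}$ has rank $q$. The problem is *bounded* if $S\neq\emptyset$ and every objective is bounded below on $S$. Its *upper image* is $\mathcal P:=M[S]+C$, and $v$ denotes the number of vertices of $\mathcal P$. The dual feasible set is

$$T_c:=\{u\in\mathbb R^m_+\mid \exists w\in B_c:\ A^Tu=M^Tw\}.$$

The weight belonging to $u$ is $w=Lu$, where $L:=(MM^T)^{-1}MA^T$. For bounded problems, the attainment result of [8] can be stated as follows.

**Theorem 2.1 ([8, Theorem 3.4, Corollary 3.5])** *If* (LP) *is bounded, then $\mathcal P$ is the intersection of the halfspaces $\{y\mid\langle Lu,y\rangle\ge\langle u,b\rangle\}$, where $u$ runs through the vertices of $T_c$.*

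A subset of $T_c$ *generates the supremum* if its halfspaces already have intersection $\mathcal P$. A set $X\subseteq S$ *generates the infimum* if $\mathcal P=\operatorname{conv}M[X]+C$.

A *basis* is a set $I$ of $n$ rows such that $A_I$ is invertible. It is *feasible* if $x^I:=A_I^{-1}b_I$ belongs to $S$. Its *optimality region* is

$$W_I:=\{w\in B_c\mid (MA_I^{-1})^Tw\ge0\}.$$

If $W_I\ne\emptyset$, the matrix $MA_I^{-1}$, extended by zero columns, is a dual variable in the sense of Isermann [10], compare [8, Section 4]. A family of feasible bases is *complete* if its optimality regions cover $B_c$. For a bounded problem, let $\beta$ be the least size of a complete family.

On the dual side, the parameter is a point $y\in\mathbb R^q$, and one maximizes $\langle u,b\rangle-\langle Lu,y\rangle$ over $T_c$. This is the linear programming dual of

$$(\mathrm P_y)\qquad\min\{\alpha\mid Ax\ge b,\ Mx\le y+\alpha c\}.$$

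A basis of $(\mathrm P_y)$ is a set of $n+1$ of its inequalities whose coefficient matrix with respect to $(x,\alpha)$ is invertible. A family of such bases is *dual complete* if it contains an optimal basis for every $y$. Let $\beta^*$ be the least size of a dual complete family.

**Proposition 2.2** *If* (LP) *is bounded, then $\beta\ge v$. Equality holds if $S$ is nondegenerate, i.e., if exactly $n$ inequalities are active at each vertex.*

**Proof.** For a vertex $y$ of $\mathcal P$, let $W(y)$ be the set of weights $w$ for which $y$ minimizes $\langle w,\cdot\rangle$ over $\mathcal P$. These sets are $(q-1)$-dimensional polytopes which cover $B_c$. For weights in the relative interior of $W(y)$, the minimizer is unique. Hence a complete family contains a basis with $Mx^I=y$.

Choose a vertex $x(y)$ of $S$ with $Mx(y)=y$. By linear programming duality,

$$W(y)=\{w\in B_c\mid M^Tw\text{ lies in the cone of the rows active at }x(y)\}.\tag{1}$$

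If $S$ is nondegenerate, these rows form one basis. □

**Example 2.3** Let $q=n=2$, let $M$ be the identity, let $b=0$, and let $A$ have the rows $(1,0)$, $(1,1)$, $(0,1)$. The bases $\{1,2\}$ and $\{2,3\}$ form a complete family from which neither can be removed. However, $\{1,3\}$ alone is also complete. So a lower bound on $\beta$ has to deal with all bases, not only with those visited by a particular rule.

## 3 Dual Attainment in Bases

We construct a system of inequalities in variables $\xi$ whose right-hand side depends on a parameter $p\in\mathbb R^2$. It will later describe $T_c$, and $p$ will become the weight. For certain test values of $p$, every basic feasible solution reveals all digits of $p_1$.

Fix integers $k\ge2$ and $r\ge1$. For $a\in\{1,\dots,k\}$ and a sign $e\in\{+1,-1\}$, put

$$f_a^e(s):=s^2-\left(s-a-\tfrac e4\right)^2,\qquad F^e(s):=\max_{1\le a\le k}f^e_a(s).$$

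The functions $f_a^e$ are affine with slopes in $[0,4k]$. If $|s-a|<1/4$, then $a$ is the unique maximizing index for both signs, and

$$F^+(s)-F^-(s)=s-a,\qquad s^2-\tfrac14\le F^e(s)\le s^2.\tag{2}$$

The following example explains the idea. It is not used in the proofs.

**Example 3.1** For $\delta_1\gg\delta_2\gg1$, consider

$$\xi^+\ge\delta_1F^+(p_1),\qquad \xi^-\ge\delta_1F^-(p_1),\qquad p_2+\xi^++\xi^-\ge\delta_2F^+\big(16k(\xi^+-\xi^-)/\delta_1\big).$$

The first two conditions define a quadrant. Its active inequalities show the first digit of $p_1$, and by (2) the difference $\xi^+-\xi^-$ at its corner contains the remaining digits. For suitable $p_2$, the third condition cuts off a tiny piece of this corner. The difference hardly changes along the cut, so both new vertices lie on the inequality belonging to the second digit. The fact that the cut is shallow depends on the second parameter $p_2$.

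For the general construction, put

$$H:=4k^2,\qquad E:=192H^2,\qquad \delta_t:=(2rE)^{2^{r-t}}\quad(t=1,\dots,r).$$

Thus $\delta_{t-1}=\delta_t^2$ and $\delta_t\ge2rE$. We define systems $\Sigma_t^e$ recursively. Each has an *output* $z$ and a *signal* $\sigma$, which are affine functions of its variables and of $p$.

* The system $\Sigma_1^e$ has one variable $\xi$. We put $z:=\xi$ and $\sigma:=p_1$.
* For $t\ge2$, the system $\Sigma_t^e$ contains one copy of each of $\Sigma_1^+,\Sigma_1^-,\dots,\Sigma_{t-1}^+,\Sigma_{t-1}^-$. These copies have disjoint sets of variables and share only $p$. There are no further variables. If $z_j^\pm$ are their outputs, we put
$$z:=p_2+\sum_{j<t}(z_j^++z_j^-),\qquad\sigma:=\frac{16k}{\delta_{t-1}}\,(z_{t-1}^+-z_{t-1}^-).$$

In both cases, $\Sigma_t^e$ also contains the $k$ *top inequalities*

$$z\ge\delta_tf_a^e(\sigma)\qquad(a=1,\dots,k).$$

For $\mathbf a=(a_1,\dots,a_r)\in\{1,\dots,k\}^r$, define

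$$s_{r+1}:=0,\qquad s_t:=a_t+\frac{s_{t+1}}{16k},\qquad g_t^e:=\delta_tF^e(s_t),$$

and the *test point*

$$p(\mathbf a):=\Big(s_1,\ -\sum_{t=1}^r(g_t^++g_t^-)\Big).$$

We have $0\le s_t-a_t\le1/8$. Therefore (2) gives

$$\tfrac34\delta_t\le g_t^e\le H\delta_t,\qquad \frac{16k}{\delta_t}(g_t^+-g_t^-)=s_{t+1}.\tag{3}$$

A set $J$ of inequalities of a system is called *basic* if its coefficient matrix with respect to the variables $\xi$ of that system has full column rank.

**Proposition 3.2** *Let $p=p(\mathbf a)$ and let $\xi$ be feasible for $\Sigma_t^e$. Then:*

(i) $z\ge g_t^e-E$.

(ii) *If a basic set $J$ is active at $\xi$, then $z\le g_t^e+E$, and $J$ contains exactly one top inequality, namely the one with index $a_t$.*

**Proof.** We use induction on $t$. The case $t=1$ is immediate, since $a_1$ is the unique maximizing index at $s_1$.

Let $t\ge2$. By induction, the numbers $h_j^\pm:=z_j^\pm-g_j^\pm+E$ for $j<t$ are nonnegative. Let $h$ be their sum, and put $G:=\sum_{j\ge t}(g_j^++g_j^-)$. By (3) and $\sum_{j\ge t}\delta_j\le2\delta_t$, we have $\frac32\delta_t\le G\le4H\delta_t$. The definition of $p_2$ yields

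$$z=h-G-2(t-1)E,\qquad\text{hence}\qquad z-g_t^e\ge h-6H\delta_t.\tag{4}$$

By (3), we have $\sigma-s_t=16k(h_{t-1}^+-h_{t-1}^-)/\delta_t^2$. Since $F^e$ has Lipschitz constant $4k$, it follows that

$$|\sigma-s_t|\le\frac{16kh}{\delta_t^2},\qquad|\delta_tF^e(\sigma)-g_t^e|\le\frac{16Hh}{\delta_t}\le\frac h2.\tag{5}$$

We distinguish two cases.

a) Let $h>12H\delta_t$. Then (4) gives $z>g_t^e$. Moreover, (4) and (5) give $z-\delta_tF^e(\sigma)\ge h/2-6H\delta_t>0$. So no top inequality is active.

b) Let $h\le12H\delta_t$. Then (5) and $\delta_t\ge384H^2$ give

$$|\delta_tF^e(\sigma)-g_t^e|\le E,\qquad|\sigma-s_t|\le\frac{192kH}{\delta_t}\le\frac1{8k}.\tag{6}$$

In particular, $z\ge\delta_tF^e(\sigma)\ge g_t^e-E$.

This proves (i) in both cases.

To prove (ii), assume first that $J$ contains no top inequality. The subsystems have disjoint variables, so $J$ contains a basic set of each of them. By induction, $h_j^\pm\le2E$ for all $j<t$. Then (4) yields

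$$z\le2(t-1)E-G\le\delta_t-\tfrac32\delta_t<0.$$

This contradicts (i), because $g_t^e-E\ge\frac34\delta_t-\frac12\delta_t>0$.

So $J$ contains a top inequality. Consequently $z=\delta_tF^e(\sigma)$ and we are in case b). Now (6) gives $z\le g_t^e+E$ and $|\sigma-a_t|<1/4$. Hence $a_t$ is the only index whose top inequality is active. □

Let $\Sigma$ consist of one copy of each of the $2r$ systems $\Sigma_t^e$, with disjoint variables. We call these copies the *blocks*. By induction, $\Sigma_t^e$ has $k\,3^{t-1}$ inequalities. Thus $\Sigma$ has $k(3^r-1)$ inequalities, and it has $\nu:=2\cdot3^{r-1}$ variables.

Let $q=3$ and substitute

$$p=48H\delta_1\,(w_1-w_3,\ w_2-w_3),\qquad w\in B_c.$$

Both coordinates of a test point have absolute value at most $4H\delta_1$. Therefore $p(\mathbf a)$ corresponds to a *test weight* $w(\mathbf a)$ whose components are all at least $1/4$.

Every variable of $\Sigma_t^e$ has coefficient $1$ in $z$. Its coefficient in $z-\delta_tf_a^e(\sigma)$ is therefore at least $1-16H/\delta_t\ge1/2$. So we can choose $R>0$ such that $\bar\xi:=(R,\dots,R)$ satisfies $\Sigma$ strictly for all $w\in B_c$. Let $Q$ be the polytope of all $(\xi,w)$ with $c^Tw=1$ which satisfy $\Sigma$ and

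$$w_j\ge0,\qquad\xi_i\ge R(1-4w_j)\qquad(i=1,\dots,\nu;\ j=1,2,3),\tag{7}$$

$$\xi_1+\dots+\xi_\nu\le\nu R+1.\tag{8}$$

It has dimension $\nu+2$, and the number of its inequalities is

$$m=k(3^r-1)+2\cdot3^r+4.\tag{9}$$

We say that a set $J$ of these inequalities *serves* a weight $w$ if $J$ is active at some point $(\xi,w)\in Q$.

**Proposition 3.3**

(i) *The polytope $Q$ contains the triangle $\{\bar\xi\}\times B_c$, and the three sides of this triangle are edges of $Q$.*

(ii) *A basic set of inequalities of $Q$ serves at most one of the $k^r$ test weights.*

**Proof.** (i) The inclusion follows from the choice of $R$. The $j$-th side is the face on which all inequalities (7) with index $j$ are active.

(ii) Let $J$ be basic and serve $w(\mathbf a)$. At a test weight, the system $\Sigma$ forces every variable to be at least $\frac34\delta_1$. Hence no inequality of (7) is active. After removing (8), the set $J$ still has rank at least $\nu-1$. It therefore contains a basic set of every block, with at most one exception. For each $t$, we can choose a sign $e$, depending only on $J$, such that $J$ contains a basic set of the block $\Sigma_t^e$. By Proposition 3.2 (ii), $a_t$ is the index of the unique top inequality of this block in $J$. So $J$ determines $\mathbf a$. □

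**Theorem 3.4** *Let $k\ge2$ and $r\ge1$, and let $m$ be given by* (9).

(i) *There are matrices $A\in\mathbb Q^{m\times n}$ and $M\in\mathbb Q^{3\times n}$ such that, for every $b$ with $S\ne\emptyset$, the problem* (LP) *is bounded and $\beta\ge k^r$. For $b=0$, we have $\mathcal P=\mathbb R^3_+$. In this case the infimum is generated by one vertex of $S$, and the supremum by three pairwise adjacent vertices of $T_c$.*

(ii) *There is a bounded problem with three objectives and $m+1$ constraints such that $\mathcal P=\{y\in\mathbb R^3_+\mid c^Ty\ge1\}$ and $\beta^*\ge k^r$.*

(iii) *The constructed data have encoding length polynomial in $m$. For $k=3^r$ and $r\to\infty$, we have $k^r=m^{(1/4-o(1))\log_3m}$.*

**Proof.** Using $c^Tw=1$ to absorb the constants, write the inequalities of $Q$ as $U\xi+Vw\ge0$. By (7), the matrix $(U\ V)$ has full column rank.

(i) Put $n:=m-\nu$. Let the columns of $A$ form a basis of $\ker U^T$, and put $M:=V^TA$. Then

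$$A^Tu=M^Tw\iff u=U\xi+Vw\ \text{ for some }\xi.\tag{10}$$

Taking $u=0$ shows that $\operatorname{rank}M=3$. Moreover, $(\xi,w)\mapsto U\xi+Vw$ is an affine bijection from $Q$ onto $T_c$, under which $L$ becomes the projection to $w$. By Proposition 3.3 (i), we have $L[T_c]=B_c$. So the problem is bounded whenever it is feasible.

Let $I$ be a basis and $J$ its complement. If $U_J\xi=0$, then $u:=U\xi$ is supported on $I$ and satisfies $A^Tu=0$. This gives $u=0$ and $\xi=0$. Hence $J$ is basic. By (10), $J$ serves every weight in $W_I$. Proposition 3.3 (ii) now shows that $W_I$ contains at most one test weight, and so $\beta\ge k^r$.

Let $b=0$. The three vertices of $\{\bar\xi\}\times B_c$ give pairwise adjacent vertices of $T_c$ with the halfspaces $y_j\ge0$. Since $0$ is a vertex of $S$, we obtain $\mathcal P=\mathbb R^3_+$ and the remaining assertions.

(ii) Take the variables $x=(\xi,w)\in\mathbb R^{\nu+3}$, the constraints $U\xi+Vw\ge0$ and $c^Tw\ge1$, and the objective $Mx=w$. The upper image is as stated, by Proposition 3.3 (i).

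Let $y$ be a test weight. Every feasible point of $(\mathrm P_y)$ satisfies $1\le c^Tw\le1+3\alpha$. So the optimal value is $0$, and every optimal solution has $w=y$. Only the inequalities of $Q$ involve $\xi$. Those which belong to an optimal basis therefore form a basic set serving $y$. By Proposition 3.3 (ii), different test weights need different bases.

(iii) We have $\log\delta_1=O(2^r\log(rk))$, and $2^r\le m$, $k\le m$. So $R$, $U$ and $V$ can be chosen of polynomial encoding length. The matrices $A$ and $M$ are obtained from them by Gaussian elimination. For $k=3^r$, we have $m=9^r+3^r+4$ and $k^r=3^{r^2}$. □

**Corollary 3.5** *For three objectives, no algorithm which visits a complete family of bases on every bounded problem has a running time polynomial in the encoding length of the problem and the sizes of minimal generating sets. The same is true for dual complete families.*

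*Moreover, for the matrices of Theorem* 3.4 (i)*, every $b$ which makes $S$ nonempty and nondegenerate gives an upper image with at least $k^r$ vertices.*

**Proof.** In both problems of Theorem 3.4 (with $b=0$ in the first), $\mathcal P$ has at most three vertices and at most four facets. By Theorem 2.1, the minimal generating sets have at most four elements. The last assertion follows from Proposition 2.2. □

In particular, every perturbation of $b=0$ which removes the degeneracy turns a single nondominated point into superpolynomially many extreme ones.

## 4 Comparison with Diameter Bounds

For $q=2$, the number $\beta$ is controlled by diameters of polyhedra. Let $y$ be a vertex of $\mathcal P$, and consider the face of $T_c$ on which $u$ is supported by the rows active at $x(y)$. By (1), $L$ maps this face onto the interval $W(y)$. Take an edge path in this face between vertices over the two endpoints. Each edge on which $L$ is not constant is supported by linearly independent rows, and these extend to a feasible basis. The resulting bases cover $W(y)$.

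Hence $\beta/v$ is at most the largest diameter of a polyhedron with at most $m+2$ facets and dimension at most $m-n+1$. This is $m^{O(\log m)}$ by Kalai and Kleitman [11]. It is $O(m)$ for fixed $m-n$ by Larman [12], and it is polynomial if the polynomial Hirsch conjecture is true.

For $q=3$, paths are replaced by surfaces. A set of two-dimensional faces of a polytope *fills* a cycle in its graph if the edges lying in an odd number of these faces are exactly the edges of the cycle.

**Theorem 4.1** *Let $k\ge2$, $r\ge1$ and $d:=2\cdot3^{r-1}+2$, and let $m$ be given by* (9).

(i) *There is a $d$-polytope with at most $m$ facets which has a cycle of three edges that cannot be filled with fewer than $k^r$ faces.*

(ii) *There is a simple $d$-polytope with at most $m$ facets which has a cycle of fewer than $6d$ edges that cannot be filled with fewer than $k^r$ faces.*

**Proof.** (i) Take $Q$ and the cycle of Proposition 3.3 (i). The projection of a filling to the $w$-plane is a chain modulo $2$ whose boundary is the boundary of $B_c$. So almost every point of $B_c$ is covered an odd number of times. Since the images are closed, $B_c$ is covered by those faces of the filling on which the projection is injective. The inequalities active on such a face form a basic set, which serves every weight in its image. Now apply Proposition 3.3 (ii).

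(ii) Relax all inequalities of $Q$ except $w\ge0$ by small generic amounts. The resulting polytope is simple. By compactness, a set which did not serve a given test weight still does not serve it. So Proposition 3.3 (ii) remains true.

For $w$ on the boundary of $B_c$, let $\xi_i(w)$ be the maximum of the three relaxed lower bounds (7) for $\xi_i$. The point $\xi(w)$ is close to $\bar\xi$, so it satisfies $\Sigma$ and (8) strictly. Each $\xi_i$ has at most two breakpoints on each side of $B_c$. Between breakpoints, $\nu+1$ independent inequalities are active. Thus the points $(\xi(w),w)$ form a cycle of at most $3(2\nu+1)<6d$ edges, which projects bijectively onto the boundary of $B_c$. We conclude as in (i). □

For $k=3^r$, this excludes a polynomial bound. For fixed $r$ and $k\to\infty$, the dimension is fixed and fillings need $\Omega(m^r)$ faces. So Larman's linear bound has no two-dimensional analogue either.

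It remains to show that far fewer bases than the trivial bound $\binom mn$ are always enough. By the *density* of a subset of a finite set we mean its relative size. We write $[m]:=\{1,\dots,m\}$.

**Proposition 4.2** *Let $\mathcal F$ be a family of $\ell$-tuples of subsets of $[m]$, all of density at least $\lambda>0$. Then there is a subfamily $\mathcal F'$ with at most $2\lambda^{-\ell}$ members such that, for every $(Y_1,\dots,Y_\ell)\in\mathcal F$, there is $(Y_1',\dots,Y_\ell')\in\mathcal F'$ for which all sets $Y_i\cap Y_i'$ have density at least $\lambda^{2\ell}/2$.*

**Proof.** Identify each tuple with its Cartesian product, which has density at least $\mu:=\lambda^\ell$ in $[m]^\ell$. Let $\mathcal F'$ be a maximal subfamily whose pairwise intersections have density less than $\mu^2/2$. The union of $N:=\lceil2/\mu\rceil$ members would have density at least

$$N\mu-\tfrac14N(N-1)\mu^2>\tfrac12N\mu\ge1,$$

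which is impossible. So $|\mathcal F'|\le2/\mu$. By maximality, every product meets a member of $\mathcal F'$ in density at least $\mu^2/2$. Each factor of this intersection has at least that density. □

Let $v_1,\dots,v_m$ span $\mathbb R^n$. For $Y\subseteq[m]$, put $K(Y):=\operatorname{cone}\{v_i\mid i\notin Y\}$. Call $Y$ *removable* if the vectors outside $Y$ still span $\mathbb R^n$. By a *$d$-cell* we mean the convex hull of $d+1$ points, not necessarily affinely independent.

**Proposition 4.3** *For every $d$ there is an integer $\kappa\ge1$ with the following property. Let $Y_0$ be removable with $\lambda:=(m-n-|Y_0|)/m>0$, and let $\Delta\subseteq K(Y_0)$ be a $d$-cell. Then $\Delta$ is covered by at most $(2/\lambda)^\kappa$ $d$-cells, each of which lies in $K(Y)$ for some removable $Y\supseteq Y_0$ with $|Y\setminus Y_0|\ge(\lambda/2)^\kappa m$.*

**Proof.** We parametrize $\Delta$ affinely by the standard $d$-simplex and identify points with their images. Take a Freudenthal–Kuhn triangulation whose simplices have images of diameter at most $\eta$. Each vertex lies in at most $(d+1)!$ maximal simplices.

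For each maximal simplex $\tau$, Carathéodory's theorem gives a basis disjoint from $Y_0$ whose cone meets $\tau$. Let $Y_\tau$ be the complement of this basis in $[m]\setminus Y_0$. Then $Y_\tau$ has density $\lambda$, the set $Y_0\cup Y_\tau$ is removable, and

$$\text{every point of }\tau\text{ has distance at most }\eta\text{ from }K(Y_0\cup Y_\tau).\tag{11}$$

A *chain down to* a $j$-dimensional simplex $\tau$ is a sequence $\tau_d\supset\dots\supset\tau_j=\tau$ with $\dim\tau_i=i$. There are at most $\ell:=((d+1)!)^2$ such chains. For $j=d,\dots,0$, we assign a point $o(\tau)$ to each $j$-dimensional simplex, and a subset of $Y_{\tau_d}$ to each chain down to it.

In step $j$, each chain inherits the set assigned to $\tau_d\supset\dots\supset\tau_{j+1}$, or the set $Y_\tau$ if $j=d$. List the sets inherited by the chains down to $\tau$ as an $\ell$-tuple, with repetitions if necessary. Group the $j$-dimensional simplices by the smallest face of the standard simplex containing them, and apply Proposition 4.2 to each group. This gives every $\tau$ a representative $\tau'$ in the same group. Let $o(\tau)$ be the barycenter of $\tau'$. To the $i$-th chain down to $\tau$, assign the intersection of the $i$-th entries of the lists of $\tau$ and $\tau'$.

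If $Y$ is this intersection, then $Y\subseteq Y_{\tau''}$ for some maximal simplex $\tau''\supseteq\tau'$. By (11), the point $o(\tau)$ is within $\eta$ of $K(Y_0\cup Y)$. The assigned sets decrease along a chain. Hence, if $Y$ is assigned to a full chain $\tau_d\supset\dots\supset\tau_0$, all of $o(\tau_d),\dots,o(\tau_0)$ are within $\eta$ of $K(Y_0\cup Y)$, and $Y_0\cup Y$ is removable.

A step which starts with densities at least $\lambda'$ uses at most $2^{d+2}\lambda'^{-\ell}$ representatives and ends with densities at least $\lambda'^{2\ell}/2$. There are $d+1$ steps. So, for some $\kappa$ depending only on $d$, the final densities are at least $(\lambda/2)^\kappa$, and at most $(2/\lambda)^\kappa$ different tuples $(o(\tau_d),\dots,o(\tau_0))$ occur.

Consider the map which sends the barycenter of each $\tau$ to $o(\tau)$ and is affine on the simplices of the barycentric subdivision. It is continuous and maps every face of the standard simplex into itself. By a standard consequence of Brouwer's theorem, it is surjective. So the convex hulls of our tuples cover $\Delta$.

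Finally, keep one set $Y$ for each tuple and let $\eta\to0$. Along a subsequence, the number of tuples and their sets are constant, and their points converge. The limit cells cover $\Delta$ and lie in the corresponding closed convex cones. □

**Theorem 4.4** *For every $q\ge2$ there are constants $\gamma>0$ and $\Gamma$ such that every bounded problem* (LP) *with $q$ objectives and $m$ constraints satisfies*

$$\beta\le v\,(v+q)^{q-1}\exp\big(\Gamma m^{1-\gamma}\big).$$

**Proof.** Put $d:=q-1$. Each polytope $W(y)$ has at most $v+q$ facets. Its barycentric subdivision therefore has at most $(v+q)^d$ maximal simplices. By (1), $M^T$ maps each of them to a $d$-cell in the cone of the rows active at $x(y)$. Every basis among these rows is feasible. So it suffices to cover a $d$-cell in the cone of $m$ spanning vectors by the cones of $\exp(\Gamma m^{1-\gamma})$ bases.

Start with $Y_0=\emptyset$ and apply Proposition 4.3 repeatedly to the resulting cells. Stop when $|Y_0|=m-n$, so that the remaining vectors form a basis. Since $\lambda\ge1/m$, each round multiplies the number of cells by at most $(2m)^\kappa$.

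Put $\theta:=1/(\kappa+1)$. While $\lambda\ge m^{-\theta}$, a round removes at least $2^{-\kappa}m^{\theta}$ vectors. This happens at most $2^\kappa m^{1-\theta}$ times along any branch. Afterwards, fewer than $m^{1-\theta}$ vectors remain to be removed, and every round removes at least one. The total number of cells is thus at most

$$(2m)^{\kappa(2^\kappa+1)m^{1-\theta}}.$$

The assertion follows with $\gamma:=\theta/2$. □

**Remark 4.5** Theorems 3.4 and 4.4 do not match. For three objectives and a single nondominated point, the worst-case value of $\beta$ lies between $m^{\Omega(\log m)}$ and $\exp(O(m^{1-\gamma}))$. We do not know whether it is quasi-polynomial. Theorem 4.4 is an existence statement and does not supply a pivot rule. Theorem 4.1 gives no lower bound on ordinary diameters.
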